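# A SHORT PROOF OF THE LOW TEMPERATURE COMPARISON OF THE SWENDSEN-WANG AND METROPOLIS DYNAMICS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short, self-contained proof of the results of Gaudron (1997) on the Swendsen-Wang dynamics for image segmentation energies, on a fixed finite graph with at least one bond and two labels. At inverse temperature $\beta$, the spectral gap is within constant factors of $e^{-\beta\overline m}$, where $\overline m$ is the critical constant of the dynamics. This constant is smaller than that of Metropolis when the data term has a small weight. It is larger when the weight is large, provided the data term has a unique minimizer and this minimizer gives different labels to some pair of adjacent sites. The proof rests on one remark: two neighboring states have a common successor, which both reach with a probability bounded below uniformly in $\beta$.

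## INTRODUCTION

In the Markov field approach to segmentation, one looks for an image of labels which fits the data and has short boundaries. The Metropolis dynamics does so by relabeling one pixel at a time, while the dynamics of Swendsen and Wang (1987) relabels whole regions. Gaudron (1997) compared them at low temperature for the energies

$$U(\sigma)=\sum_{\langle i,j\rangle\in B}\delta_{\sigma_i\ne\sigma_j}+D(\sigma),\qquad D(\sigma)=\sum_{i\in S}D_i(\sigma_i),$$

where

- $S$ is a finite set of sites, and $B$ is a nonempty set of bonds between distinct sites;
- $\sigma$ belongs to $\Lambda=\{1,\dots,L\}^S$, with $L\ge2$;
- the $D_i$ are real functions which measure the misfit to the data.

Her result has two parts. The first identifies the critical constant $\overline m$ which governs the spectral gap of the Swendsen-Wang dynamics (her Lemma 2.3 and the equivalent which follows it). The second compares $\overline m$ with the Metropolis constant $m$ when $D$ is multiplied by a small or a large weight (her Proposition 3.1). We prove both, as Theorems 2.5 and 3.1.

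For Metropolis, the first part is due to Holley and Stroock (1988). Their argument uses that the equilibrium flow between two neighbors is comparable to the smaller of their two probabilities. This fails for Swendsen-Wang, where the flow can be exponentially smaller. Gaudron therefore computes the exponential cost of each transition, and applies the estimates of Deuschel and Mazza (1994), which involve a second critical constant. She then identifies the two constants by rebuilding paths, with a discussion of cases. She also calls on Freidlin and Wentzell (1984) and on Diaconis and Stroock (1991) for the behavior of the eigenvalues. Her comparison goes through the local minima of the energy and a continuity argument.

We need none of these steps. Two neighboring states have a common likely successor, and one triangle inequality through this successor replaces the study of the transition costs. A single lemma then treats both dynamics, at every temperature. The comparison follows from explicit paths, which also give explicit thresholds. The only outside facts we use are the spectral theorem and Rayleigh's formula for symmetric matrices.

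Several ideas are borrowed. Bounding a gap from below by paths, and from above by the indicator of a valley, is the method of Holley and Stroock. Overlap of one-step laws is a familiar tool for geometric random walks, see Lovász (1999). Our common successors play the role of the detours in Gaudron's proof. The passage through a constant image, and the cost of creating a first boundary, come from her Proposition 3.1. A different question, the dependence of the gap on the size of the graph, is studied by Ullrich (2013) without data term, and by Feng *et al.* (2022) and Chen *et al.* (2026) for Ising models with external fields. Here the graph is fixed, and the constants depend on it.

## 1. Description of the two dynamics

NOTATION 1.1. Let $\beta>0$, $p=e^{-\beta}$ and $M=\max D-\min D$.

An edges field is an element $n$ of $\{0,1\}^B$, and $|n|$ is its number of ones. The field of an image $\sigma$ is $n(\sigma)_{ij}=\delta_{\sigma_i\ne\sigma_j}$. We set

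$$X=\{(\sigma,n):\ n\ge n(\sigma)\},\qquad \overline U(\sigma,n)=|n|+D(\sigma).$$

Thus $\overline U(\sigma,n)\ge U(\sigma)$, with equality for $n=n(\sigma)$. In particular $U$ and $\overline U$ have the same minimum $U_{min}$.

The components of $n$ are those of the graph on $S$ formed by the bonds where $n_{ij}=0$. We have $(\sigma,n)\in X$ exactly when $\sigma$ is constant on each of them. For a component $C$, we write $D_C(\sigma)=\sum_{i\in C}D_i(\sigma_i)$.

The Gibbs law on $\Lambda$ and the law of Edwards and Sokal (1988) on $X$ are

$$P_\beta(\sigma)=\frac{p^{U(\sigma)}}{Z_\beta},\qquad \pi_\beta(\sigma,n)=\frac{p^{\overline U(\sigma,n)}(1-p)^{|B|-|n|}}{Z_\beta}.\tag{1.1}$$

Summing over $n$ shows that $P_\beta$ is the first marginal of $\pi_\beta$.

In the next two definitions, the other off-diagonal entries are zero, and the diagonal makes each row sum to one.

DEFINITION 1.2. The Metropolis dynamics on $\Lambda$ has the transitions

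$$s_\beta(\sigma,\tau)=\frac{1}{|S|L}\,p^{(U(\tau)-U(\sigma))^+}$$

when $\sigma$ and $\tau$ differ at exactly one site.

DEFINITION 1.3. The Swendsen-Wang dynamics $Q_\beta$ on $X$, in the form given by Gaudron, moves from $x=(\sigma,n)$ to $y=(\tau,n')\ne x$ with probability

$$q_\beta(x,y)=\tfrac12\,p^{|n'|-|n(\sigma)|}(1-p)^{|B|-|n'|}\qquad\text{if }\tau=\sigma,\tag{1.2}$$

$$q_\beta(x,y)=\tfrac12\prod_{C}L^{-1}p^{(D_C(\tau)-D_C(\sigma))^+}\qquad\text{if }n'=n,\tag{1.3}$$

where $C$ runs over the components of $n$.

The Metropolis dynamics is irreducible, and reversible for $P_\beta$. The matrix $Q_\beta$ is reversible for $\pi_\beta$. Indeed, (1.2) is equal to $\frac12\pi_\beta(y)/P_\beta(\sigma)$, and the product of (1.3) by $p^{D(\sigma)}$ is $\frac12\prod_C L^{-1}p^{\max(D_C(\sigma),D_C(\tau))}$, which is symmetric in $\sigma$ and $\tau$.

Two distinct states are *neighbors* if the transition between them has positive probability. A *path* is a sequence of successive neighbors, and $C_{xy}$ is the set of paths from $x$ to $y$. These notions do not depend on $\beta$.

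Let $a$ be a constant image. Any two states of $X$ are joined by the path

$$(\sigma,n)\to(a,n)\to(a,n')\to(\tau,n'),\tag{1.4}$$

where repetitions are omitted. Hence $Q_\beta$ is irreducible. Moreover, for every $(\sigma,n)\in X$,

$$\overline U(a,n)\le\overline U(\sigma,n)+M,\qquad \pi_\beta(a,n)\ge e^{-\beta M}\pi_\beta(\sigma,n).\tag{1.5}$$

## 2. Rate of convergence to equilibrium

DEFINITION 2.1. A Markov matrix $(q(u,v))$ has *overlap* $c>0$ if

- (a) $q(u,u)\ge c$ for every state $u$;
- (b) for any neighbors $u$ and $v$, some state $z$, possibly $u$ or $v$, satisfies $q(u,z)\ge c$ and $q(v,z)\ge c$.

LEMMA 2.2. *For every $\beta>0$, the Metropolis dynamics has overlap $(|S|L)^{-1}$, and the Swendsen-Wang dynamics has overlap $2^{-|B|-1}L^{-|S|}$.*

*Proof.* For Metropolis, an image has $|S|(L-1)$ neighbors, so that $s_\beta(\sigma,\sigma)\ge1/L$. In (b), take for $z$ the one of lower energy among $u$ and $v$.

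For Swendsen-Wang, let $k\le|S|$ be the number of components of the current field. The moves (1.2) have total mass at most $\frac12$. There are $L^k-1$ moves (1.3), each of mass at most $\frac12L^{-k}$. The holding probability is thus at least $\frac12L^{-k}$, which gives (a).

If $u$ and $v$ have the same image $\sigma$, let $z$ be a most probable state for $\pi_\beta(\,\cdot\mid\sigma)$. This law is carried by at most $2^{|B|}$ states, so a move (1.2) to $z$ has probability at least $2^{-|B|-1}$.

If $u$ and $v$ have the same field, let $z$ keep this field and give each component $C$ a label which minimizes $D_C$. A move (1.3) to $z$ has probability $\frac12L^{-k}$.

When $z$ is $u$ or $v$, the remaining inequality in (b) is given by (a). $\square$

Consider now any irreducible Markov matrix $Q$ on $N\ge2$ states, reversible for a law $\pi$. Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N$ be its eigenvalues, and $\rho=\max(\lambda_2,|\lambda_N|)$. Set

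$$w(x,y)=\max_{\gamma\in C_{xy}}\ \min_{u\in\gamma}\pi(u),\qquad \Gamma=\min_{x\ne y}\frac{w(x,y)}{\pi(x)\pi(y)}.$$

The number $\Gamma$ depends only on $\pi$ and on the graph of neighbors.

LEMMA 2.3. *If $Q$ has overlap $c$, then*

$$\frac{c}{2N^4}\,\Gamma\le1-\lambda_2\le N^2\,\Gamma\qquad\text{and}\qquad c\,(1-\lambda_2)\le1-\rho\le1-\lambda_2 .$$

*Proof.* By Rayleigh's formula, $1-\lambda_2$ is the minimum of $\mathcal E(f)/\mathrm{Var}(f)$ over nonconstant functions $f$, where

$$\mathcal E(f)=\sum_{\{u,v\}}\pi(u)q(u,v)(f(u)-f(v))^2,\qquad \mathrm{Var}(f)=\sum_{\{x,y\}}\pi(x)\pi(y)(f(x)-f(y))^2,$$

and the sums run over unordered pairs.

For the lower bound, normalize $f$ by $\mathcal E(f)=1$. Keeping one term of $\mathcal E(f)$, we see that $q(u,z)\ge c$ implies $|f(u)-f(z)|\le(c\pi(u))^{-1/2}$. By (b) and the triangle inequality, any neighbors $u$ and $v$ satisfy

$$|f(u)-f(v)|\le(c\pi(u))^{-1/2}+(c\pi(v))^{-1/2}.$$

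Given $x\ne y$, sum this along a path without loops which realizes $w(x,y)$. It has fewer than $N$ steps, so $|f(x)-f(y)|\le2N(c\,w(x,y))^{-1/2}$. Each term of $\mathrm{Var}(f)$ is therefore at most $4N^2/(c\Gamma)$, and there are at most $N^2/2$ terms.

For the upper bound, let $x$ and $y$ realize $\Gamma$. Erase from the graph every link $\{u,v\}$ such that $\min(\pi(u),\pi(v))\le w(x,y)$. Each path from $x$ to $y$ loses a link, so the connected component $A$ of $x$ in the remaining graph does not contain $y$. Hence $\mathrm{Var}(\mathbf 1_A)\ge\pi(x)\pi(y)$. Only erased links contribute to $\mathcal E(\mathbf 1_A)$, and each contributes at most $\pi(u)q(u,v)=\pi(v)q(v,u)\le w(x,y)$. Thus $\mathcal E(\mathbf 1_A)\le N^2w(x,y)$.

Finally, by (a), the matrix $Q-cI$ has nonnegative entries and row sums $1-c$. Hence $\lambda_N\ge2c-1$, and $1-\rho\ge\min(1-\lambda_2,2c)\ge c(1-\lambda_2)$. $\square$

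DEFINITION 2.4. The critical constant of the Swendsen-Wang dynamics is

$$\overline m=\max_{x\ne y}\big(\overline H(x,y)-\overline U(x)-\overline U(y)+U_{min}\big),\qquad \overline H(x,y)=\min_{\gamma\in C_{xy}}\ \max_{u\in\gamma}\overline U(u).$$

The Metropolis quantities $m$ and $H$ are defined in the same way, from $U$ and the Metropolis paths.

Taking for $y$ a ground state shows that both constants are nonnegative. Since $\min(\overline U(x),\overline U(y))\ge U_{min}$, we also have

$$\overline m\le\max_{x\ne y}\big(\overline H(x,y)-\max(\overline U(x),\overline U(y))\big),\tag{2.1}$$

and likewise for $m$.

THEOREM 2.5. *There is a constant $K$, depending only on $S$, $B$, $L$ and $D$, such that the Swendsen-Wang dynamics satisfies, for every $\beta>0$,*

$$K^{-1}e^{-\beta\overline m}\le1-\rho(\beta)\le1-\lambda_2(\beta)\le Ke^{-\beta\overline m}.$$

*In particular $\beta^{-1}\log(1-\lambda_2(\beta))\to-\overline m$ as $\beta\to\infty$. The same holds for the Metropolis dynamics, with $m$ in place of $\overline m$.*

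*Proof.* We write $\asymp$ when a ratio is bounded above and below by positive constants independent of $\beta$. Lemmas 2.2 and 2.3 give $1-\rho\asymp1-\lambda_2\asymp\Gamma$ for both dynamics.

Let $\beta\ge1$. Then $\frac12\le1-p\le1$, and (1.1) gives

$$\pi_\beta(x)\asymp e^{-\beta(\overline U(x)-U_{min})}.\tag{2.2}$$

It follows that $w(x,y)\asymp e^{-\beta(\overline H(x,y)-U_{min})}$, and so $\Gamma\asymp e^{-\beta\overline m}$. For Metropolis, the analogue of (2.2) holds for all $\beta>0$, and the proof is complete.

For Swendsen-Wang with $\beta<1$, the path (1.4) and the bound (1.5) give $w(x,y)\ge e^{-M}\min(\pi_\beta(x),\pi_\beta(y))$. Hence $\Gamma\ge e^{-M}$. As $1-\lambda_2\le2$, we get $1-\lambda_2\asymp1\asymp e^{-\beta\overline m}$ on this range. $\square$

Gaudron's bound on the convergence to the ground states follows.

COROLLARY 2.6. *Assume $\overline m>0$. Let $E>U_{min}$ and $V=\{(\sigma,n)\in X:\ U(\sigma)\ge E\}$. Then*

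$$\limsup_{t\to\infty}\frac1{\log t}\,\inf_{\beta>0}\,\max_{x\in X}\,\log Q_\beta^t(x,V)\le-\frac{E-U_{min}}{\overline m}.$$

*Proof.* The function $Q_\beta^t\mathbf 1_V-\pi_\beta(V)$ has norm at most $\rho^t$ in $L^2(\pi_\beta)$. Therefore

$$Q_\beta^t(x,V)\le\pi_\beta(V)+\pi_\beta(x)^{-1/2}\rho^t.$$

For large $t$, choose $\beta$ such that $e^{\beta\overline m}=t/(\log t)^2$. By (2.2), the first term is at most $t^{-(E-U_{min})/\overline m+o(1)}$, and $\pi_\beta(x)^{-1/2}$ is at most a fixed power of $t$. By Theorem 2.5, $\rho^t\le e^{-(\log t)^2/K}$, so the second term is negligible. $\square$

## 3. Comparison of the two critical constants

We now give a weight $h>0$ to the data term:

$$U_h(\sigma)=|n(\sigma)|+hD(\sigma),\qquad \overline U_h(\sigma,n)=|n|+hD(\sigma).$$

Let $m(h)$ and $\overline m(h)$ be the corresponding critical constants. We keep $M=\max D-\min D$, and denote by $d$ the maximal degree of the graph $(S,B)$.

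THEOREM 3.1.

*(i) For every $h>0$, we have $\overline m(h)\le hM$ and $m(h)\ge1-2hM$. Hence $\overline m(h)<m(h)$ as soon as $3hM<1$.*

*(ii) Assume that $D$ has a unique minimizer $\underline\sigma$, and that $n(\underline\sigma)\ne0$. (On a connected graph, this means that $\underline\sigma$ is not constant.) Let*

$$\eta=\min_{i\in S}\ \min_{l\ne\underline\sigma_i}\big(D_i(l)-D_i(\underline\sigma_i)\big)>0 .$$

*Then $m(h)=0$ and $\overline m(h)\ge1$ for every $h\ge d/\eta$.*

*Proof.* Adding a constant to $D$ changes neither critical constant, so we assume $\min D=0$.

(i) The first bound follows from (1.4), (1.5) and (2.1), applied to $hD$.

For the second, take two distinct constant images. Each has energy at most $hM$, and the minimal energy is nonnegative. Fix a bond and a Metropolis path between these images. When an end of the bond first changes its label, the two ends disagree, and the energy is at least $1$. Hence $m(h)\ge1-2hM$.

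(ii) Replacing a label $\sigma_i\ne\underline\sigma_i$ by $\underline\sigma_i$ lowers $hD$ by at least $h\eta\ge d$, and creates at most $d$ edges. Every image is thus joined to $\underline\sigma$ by a Metropolis path along which $U_h$ does not increase. So $\underline\sigma$ is a ground state. Joining two such paths gives $H(\sigma,\tau)\le\max(U_h(\sigma),U_h(\tau))$, and $m(h)=0$ by (2.1).

The state $y=(\underline\sigma,n(\underline\sigma))$ is then a ground state of $\overline U_h$, and its field is not null. Let $x$ minimize $\overline U_h$ among the states with null field. A path from $x$ to $y$ must leave these states, necessarily by a step $(\sigma,0)\to(\sigma,n)$ with $n\ne0$. Since

$$\overline U_h(\sigma,n)=\overline U_h(\sigma,0)+|n|\ge\overline U_h(x)+1,$$

we get $\overline m(h)\ge\overline H(x,y)-\overline U_h(x)\ge1$. $\square$

Gaudron states (ii) for a nonconstant $\underline\sigma$, the graph being implicitly connected. On a general graph, the condition $n(\underline\sigma)\ne0$ is necessary. If it fails, $\underline\sigma$ can replace $a$ in (1.4), and $\overline m(h)=0$ for all $h$.

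On a connected graph, one may look instead at the first step whose field has several components. The image is still constant at this step. The bound $1$ in (ii) then becomes the least number of bonds whose removal disconnects the graph. This recovers the value $2$ found in her proof, for a rectangular grid with both sides at least $2$.

## 4. Conclusion

For both dynamics, the overlap of the one-step laws reduces the spectral gap to the quantity $\Gamma$, which involves only the equilibrium law and the allowed moves. The ratio of the Swendsen-Wang gap to the Metropolis gap is then of order $e^{\beta(m(h)-\overline m(h))}$. As $\beta\to\infty$, it tends to infinity when $3hM<1$, and to zero under the assumptions of Theorem 3.1 (ii).

In Gaudron's experiments, $D_i(l)=\delta_{l\ne R_i}$ for a nonconstant image $R$, and $d=4$. Our two ranges are then $h<1/(3|S|)$ and $h\ge4$. We make no claim about the intermediate weights, where most of her experiments take place.
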